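\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}:}

\title{Kingman-Type Bounds and Heavy-Traffic Limits for Fluid Queueing Systems with Monotone Routing and Stochastic Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how long the queues of a piecewise-deterministic queueing (PDQ) system become near the stability limit of its routing policy. The system has $n$ parallel fluid servers whose capacities follow a finite ergodic Markov chain. The policy may be any continuous monotone feedback law whose response levels off, at rate $o(1/g)$, once some queues lead the others by $g$. It need not be throughput optimal, and its stability region need not be known. If the system tolerates an extra inflow $\epsilon$ at every server, then its stationary mean backlog is $O(1/\epsilon)$. The constant is polynomial in $n$ and in the scale parameters of the policy and the chain. This bound follows from a square-root law: in mean, the queue vector stays within $O(\sqrt t)$ of a deterministic linear path. The same law shows that the largest tolerable $\epsilon$ can be estimated from simulations of polynomial length. Furthermore, for almost every choice of mean capacities, as the demand approaches a critical value, the rescaled stationary queue vector converges to an exponential variable times a fixed (possibly zero) vector.
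\end{abstract}

\section{Introduction}

An operator of roads with random capacities needs to know how large the queues will be, and not only that they are stable. For one server, Kingman gave the answer. With spare capacity $\epsilon$, the mean queue is at most of order (variance)$/\epsilon$ \cite{kingman62}, and the rescaled queue becomes exponential as $\epsilon\to0$ \cite{kingman61}. In this note, we prove analogues of both statements for the feedback-controlled PDQ model of Jin and Amin \cite{jin18}. Spare capacity is measured from the stability limit of the policy in use, which may lie well below the total capacity.

Earlier work approaches this question from two sides. One line of work treats general policies and asks about stability. Jin and Amin \cite{jin18} give a necessary condition and a sufficient condition; their moment bound requires the latter, a bilinear matrix inequality. Tang and Jin \cite{tang20} give sufficient conditions for networks. In related models, exact thresholds have been expressed through saturated systems \cite{baccelli95,borst08}, and they need not be determined by mean rates \cite{dai07}. These criteria do not give the rate at which queues grow as the threshold is approached.

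The other line of work obtains heavy-traffic limits when the critical load is explicit. This includes shortest-queue routing \cite{foschini78,eryilmaz12} and generalized Jackson networks \cite{gamarnik06}. The closest results are recent. Luo and Zubeldia \cite{luo25} prove an exponential limit for policies based on the ordering of the queues, under a strict majorization condition that makes them throughput optimal. Hurtado-Lange and Grosof \cite{hurtado26} prove one for shortest-queue routing with Markov-modulated rates, under a load condition in every mode. These papers concern discrete customers and are not special cases of our results. Their proofs use the known location of the boundary and the known direction in which queues build up. For a general monotone policy, neither is available, and we are not aware of an earlier bound or limit theorem of this kind for such policies.

Section~\ref{sec_model} describes the model. We keep the two assumptions of \cite{jin18}, namely ergodic modes and a continuous monotone policy. We add a third: the response of the policy levels off when some queues are far longer than the rest. The mode-responsive, two-server piecewise-affine, and logit policies of \cite{jin18} all satisfy it.

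Section~\ref{sec_main} contains the results. Theorem~\ref{thm_sqrt} shows that the queue vector has a deterministic growth rate and bounds the deviation from it. Theorem~\ref{thm_kingman} turns this into a bound on the backlog. If the policy levels off at rate $O(1/g)$, the two bounds are $O(\sqrt t)$ and $O(1/\epsilon)$, and the stability margin can be found by simulations of polynomial length (Proposition~\ref{prp_sim}). If the rate is $o(1/g)$, Theorem~\ref{thm_ht} gives the exponential limit at every critical point with a single bottleneck. For almost all mean capacities, every critical demand is of this type (Proposition~\ref{prp_generic}).

The proofs rest on the $1$-norm contraction of monotone conservative dynamics \cite{crandall80}, which Como, Lovisari, and Savla \cite{como15} applied to deterministic flow networks. Theorem~\ref{thm_sqrt} can be seen as a stochastic counterpart of Kohlberg's invariant half-lines \cite{kohlberg80}, and it borrows the idea of discounting from that theory. Its main step is to convert the stationary state of a discounted system into an almost linear trajectory of the original one.

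Section~\ref{sec_ex} applies the results to logit routing. It also shows that Theorem~\ref{thm_kingman} fails without monotonicity and that Theorem~\ref{thm_ht} fails at rate exactly $1/g$.

\section{Piecewise-Deterministic Queueing System}
\label{sec_model}

Let $[n]=\{1,\ldots,n\}$ and $\Q=\real^n_{\ge0}$. We write $|\cdot|$ for the $1$-norm, $\bfe$ for the vector of ones, and $\bfe_k$ for the $k$-th unit vector. Inequalities and positive parts of vectors are componentwise.

The \emph{mode} $I(t)$ is a continuous-time Markov chain on a finite set $\I$, with history $\F_t$. In mode $i$, server $k$ has capacity $u^i_k\ge0$. A \emph{demand} $A\ge0$ is split among the servers by a \emph{routing policy} $\psi:\I\times\Q\to\real^n_{\ge0}$ with $|\psi|=1$. We also allow a constant side inflow $c\in\real^n$, which amounts to lowering the mean capacities by $c$. Put
\[
f(i,q):=A\psi(i,q)+c-u^i .
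\]
The queue vector $Q(t)\in\Q$ is a locally Lipschitz path that satisfies, for almost every $t$,
\begin{align}
\dot Q=f(I,Q)+\ell,\qquad \ell\ge0,\qquad \ell_kQ_k=0\quad(k\in[n]).
\label{eq_dyn}
\end{align}
Here $\ell$ is the unused capacity. Almost everywhere on $\{Q_k=0\}$ we have $\dot Q_k=0$, so $|\dot Q|$ and $|\ell|$ are at most $\sup|f|$. For $c=0$, this is the model of \cite{jin18} with inflows $\phi=A\psi$.

We call $p=(A,c)$ the \emph{load}, and write $p+y=(A,c+y)$ and $|p-p'|=|A-A'|+|c-c'|$. The following three assumptions are in force throughout Sections~\ref{sec_model} and~\ref{sec_main}.

\begin{asm}
The chain $I(t)$ is irreducible.
\end{asm}

\begin{asm}
\label{asm_mon}
The policy $\psi$ is continuous in $q$, and $\psi_k$ is non-decreasing in $q_h$ for all $h\ne k$.
\end{asm}

Since $|\psi|=1$, it follows that $\psi_k$ is non-increasing in $q_k$. For the last assumption, fix weights $w_k\ge1$ and let $W=\sum_kw_k$. For a non-empty $S\subseteq[n]$ and $z\in\real^n$, define
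\[
w_S:=\sum_{k\in S}w_k\bfe_k,\qquad
\gap_S(z):=\min_{k\in S}\frac{z_k}{w_k}-\max_{h\notin S}\frac{z_h}{w_h},
\]
where an empty maximum is $0$. The function $\gap_S$ is $1$-Lipschitz, and $\gap_S(z+aw_S)=\gap_S(z)+a$.

\begin{asm}
\label{asm_level}
There is a function $\omega$ with $\omega(g)\to0$ as $g\to\infty$ such that, for all $i$, $S$, $q\in\Q$, and $a\ge0$,
\[
\gap_S(q)\ge g>0\quad\Longrightarrow\quad|\psi(i,q+aw_S)-\psi(i,q)|\le\omega(g).
\]
\end{asm}

The policies below satisfy Assumptions~\ref{asm_mon} and~\ref{asm_level} with $g\omega(g)\to0$.
\begin{enumerate}
\item \emph{Mode-responsive} policies do not depend on $q$, so $\omega=0$.
\item The \emph{piecewise-affine} policy for two servers is $\psi_1=\min\{1,(\gamma-\beta_1q_1+\beta_2q_2)_+\}$ with $\beta_k\ge0$. Let $\beta=\max_k\beta_k>0$. Take $w_k=\beta/\beta_k$, or $w_k=1$ if $\beta_k=0$. Then $\omega(g)=0$ for $g\ge(1+|\gamma|)/\beta$.
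\item The \emph{logit} policy is $\psi_k\propto\exp(\gamma_k-\beta_kq_k)$ with $\beta_k\ge0$. Take the same weights. A shift along $w_S$ shrinks the terms with $k\in S$ and $\beta_k>0$ by a common factor. If these are all the terms, $\psi$ does not change. Otherwise their total share is at most $ne^{\Gamma-\beta g}$, where $\Gamma=\max_{k,h}(\gamma_k-\gamma_h)$. Hence one can take $\omega(g)=2ne^{\Gamma-\beta g}$.
\end{enumerate}
So does every continuous monotone policy that sees each queue only up to a fixed length, and every mixture of such examples with common weights.

\begin{rem}
The model contains general monotone flow networks $\dot q=F(i,q)$ with bounded flows. Suppose that $F$ is continuous, $|F|\le M$, $F_k\ge0$ when $q_k=0$, $F_k$ is non-decreasing in $q_h$ for $h\ne k$, and $\sum_kF_k$ is non-increasing in $q$. Add a server $n+1$ with a large capacity, and put $A=(n+1)M$, $A\psi_k=M+F_k$ and $u^i_k=M$ for $k\le n$, and $A\psi_{n+1}=M-\sum_kF_k$. The new queue stays empty and the others follow $F$. Assumption~\ref{asm_mon} holds, and Assumption~\ref{asm_level} holds whenever it holds with $F$ in place of $\psi$.
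\end{rem}

Let $V>0$ be an upper bound on $|f(i,q)-f(j,q)|$ over all $i,j,q$; it does not involve $c$. Let $\tau>0$ be such that the laws of $I(\tau)$ from any two initial modes are within $1/2$ in total variation. Our measure of variability is
\[
\sigma^2:=V^2\tau .
\]

\begin{dfn}[Stability margin]
The \emph{margin} $\epsilon(p)$ is the supremum of the $s\in\real$ such that $\E|Q(t)|/t\to0$ under the load $p+s\bfe$. The load $p$ is \emph{critical} if $\epsilon(p)=0$.
\end{dfn}

This definition asks only for sublinear growth, at no particular rate.

\section{Queue Lengths of Feedback-Controlled PDQs}
\label{sec_main}

We prove a bound on transient behavior (Theorem~\ref{thm_sqrt}), a bound in terms of the margin (Theorem~\ref{thm_kingman}), and a heavy-traffic limit (Theorem~\ref{thm_ht}). Each is used to prove the next. The symbols $C,C_0,C_1,\ldots$ denote absolute constants, and $\E_{i,q}$ is expectation from the initial state $(i,q)$.

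\begin{thm}
\label{thm_sqrt}
Under Assumptions 1--3, for every load $p$ there is a \emph{growth vector} $v(p)\in\Q$ such that, for all $(i,q)$ and all $t,g>0$,
\begin{align}
\E_{i,q}|Q(t)-v(p)t|\le|q|+4nWg+8nA\,\omega(g)\,t+C_1n^{3/2}W\sigma\sqrt t .
\label{eq_sqrt}
\end{align}
In particular, the left side is $O(\sqrt t)$ if $\omega(g)=O(1/g)$. Furthermore, $v$ is non-decreasing in $c$, and $|v(p)-v(p')|\le|p-p'|$.
\end{thm}

The proof needs two lemmas. We say that a locally Lipschitz path $X$ in $\Q$ \emph{has input} $b(t)$ if it satisfies \eqref{eq_dyn} with $f(I,X)+b$ in place of $f(I,X)$. The first lemma is the contraction principle of \cite{crandall80,como15}, with reflection and inputs.

\begin{lem}
\label{lem_comp}
Let $X$ have input $b$, and let $Z$ be a locally Lipschitz path in $\Q$ with $\dot Z\ge f(I,Z)+b'$. Then, almost everywhere,
\begin{align}
\frac d{dt}|(X-Z)_+|\le\sum_{k:X_k>Z_k}(b_k-b'_k).
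\label{eq_plus}
\end{align}
If $Z$ has input $b'$, then also
\begin{align}
\frac d{dt}|X-Z|\le\sum_k\sgn(X_k-Z_k)(b_k-b'_k)\le|b-b'|.
\label{eq_abs}
\end{align}
\end{lem}

\begin{proof}
Let $J=\{k:X_k>Z_k\}$. For $k\in J$ we have $X_k>0$, so $X$ has no unused capacity there. It therefore suffices to show that
\[
\sum_{k\in J}\psi_k(I,X)\le\sum_{k\in J}\psi_k(I,X\vee Z)\le\sum_{k\in J}\psi_k(I,Z).
\]
Passing from $X$ to $X\vee Z$ raises only queues outside $J$, which gives the first inequality. Passing from $Z$ to $X\vee Z$ raises only queues in $J$, so no share outside $J$ decreases. Since $|\psi|=1$, this gives the second. Exchanging $X$ and $Z$ and adding gives \eqref{eq_abs}.
\end{proof}

Solutions of \eqref{eq_dyn} exist by Peano's argument, since $f$ and the one-dimensional reflection map are continuous. By Lemma~\ref{lem_comp} they are unique, and along a common mode path they preserve order and do not move apart. A change of load acts as an input of norm at most $|p-p'|$. A change of mode acts as an input of norm at most $V$. Paths that we compare share one mode path unless stated otherwise.

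The second lemma derives concentration from contraction, in the spirit of \cite{ollivier09}. The supremum in it is handled by bisection, as in \cite{moricz76}.

\begin{lem}
\label{lem_conc}
Let $T>0$ and $\rho=C_0\sigma\sqrt{nT}$.
\begin{enumerate}
\item[(a)] For every $q$ there is $\bar q$ such that $\E_{i,q}|Q(T)-\bar q|\le\rho$ for all $i$. Also, for all real $\theta$,
\begin{align}
\E_{i,q}e^{\theta|Q(T)|}\le\exp\big(\theta\,\E_{i,q}|Q(T)|+25\theta^2\sigma^2T\big).
\label{eq_subg}
\end{align}
\item[(b)] There is a stationary process $(I,X)$ in which $X$ has input $-X/T$ and
\[
\E\sup_{0\le t\le T}|X(t)-\E X(0)|\le\rho .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\kappa\in\{0,1/T\}$, and let $X,X'$ have inputs $-\kappa X,-\kappa X'$ and mode paths $I,I'$. By \eqref{eq_abs},
\begin{align}
\frac d{dt}|X-X'|\le-\kappa|X-X'|+V\mathbf 1_{\{I\ne I'\}}.
\label{eq_damp}
\end{align}
For $\kappa=1/T$, take a stationary mode process on $\real$ and start $X$ from $0$ at time $-r$. These paths are bounded by $T\sup|f|$, and by \eqref{eq_damp} they converge as $r\to\infty$. The limit is the process in (b).

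Suppose that $T\le4\tau$. By \eqref{eq_damp}, any two realizations of $Q(T)$ from $q$, or of the stationary $X(t)$, differ by at most $VT\le2\sigma\sqrt T$. All claims follow, \eqref{eq_subg} by Hoeffding's lemma. So assume that $T>4\tau$.

Two mode paths can be coupled so that, for each integer $r$, they agree from time $r\tau$ on with probability at least $1-2^{-r}$. Let $m_t(i,q)=\E_{i,q}X(t)$. Since $\kappa\tau\le1/4$ and $\sum_{r\ge0}2^{-r}e^{(r+1)/4}<4$, \eqref{eq_damp} gives
\begin{align}
|m_t(i,q)-m_t(j,q')|\le e^{-\kappa t}\big(|q-q'|+4V\tau\big).
\label{eq_mean}
\end{align}

Start $X$ from a fixed $q$, with any law of $I(0)$. Reveal the mode path up to the positive times $t-j\tau$ in increasing order. Given the previous step, the possible values of $X(t-j\tau)$ lie within $V\tau$ of each other. By \eqref{eq_mean}, the corresponding increment of the Doob martingale of $X(t)$ has norm at most $5V\tau e^{-\kappa j\tau}$. The sum $\Sigma$ of the squares of these bounds is at most $50\sigma^2t$ for $t\ge\tau/2$. If $\kappa=1/T$, it is also at most $25\sigma^2T$ for all $t$.

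Apply the Azuma--Hoeffding inequality to the inner product with each vector in $\{-1,1\}^n$. The vector $\bfe$ gives \eqref{eq_subg}. A union bound gives $\Pr\{|X(t)-\E X(t)|>x\}\le2^ne^{-x^2/2\Sigma}$, and hence
\begin{align}
\big\|\,|X(t)-\E X(t)|\,\big\|_{L^4}\le C\sqrt{n\Sigma}.
\label{eq_L4}
\end{align}
With \eqref{eq_mean}, this proves (a) for $\bar q=m_T(i_0,q)$ and any fixed $i_0$. It also shows that the stationary process satisfies $\E|X(0)-\E X(0)|\le C\sigma\sqrt{nT}$.

For the supremum in (b), the Markov property and \eqref{eq_mean} give
\begin{align}
|X(t+s)-\E X(t+s)|\le{}&|X(t+s)-m_s(I(t),X(t))|\nonumber\\
&+|X(t)-\E X(t)|+\E|X(t)-\E X(t)|+4V\tau .
\label{eq_split}
\end{align}
Let $\alpha(t)$ be the supremum over $(i,q)$ of the $L^4$ norm of $\sup_{s\le t}|X(s)-m_s(i,q)|$. Then $\alpha(t)\le Vt$. The maximum of two variables with $L^4$ norms at most $\alpha$ has norm at most $2^{1/4}\alpha$. Thus \eqref{eq_L4} and \eqref{eq_split} give
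\[
\alpha(2t)\le2^{1/4}\alpha(t)+C\sigma\sqrt{nt},\qquad t\ge\tau/2 .
\]
Since $2^{1/4}<\sqrt2$, iterating from $t=2^{-j}T\in[\tau/2,\tau)$ yields $\alpha(T)\le C\sigma\sqrt{nT}$. Now (b) follows from \eqref{eq_split} for the stationary process with $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sqrt}]
Fix $T,g>0$. Take $X$ and $\rho$ from Lemma~\ref{lem_conc}, and let $x=\E X(0)$. The event $\mathcal G=\{\sup_{0\le t\le T}|X(t)-x|\le4\rho\}$ has probability at least $3/4$.

\step{Step 1 (a direction of growth)}
Label the servers so that $x_k/w_k$ is non-increasing, and let $S_r=\{1,\ldots,r\}$. Then
\begin{align}
x=\sum_{r=1}^na_rw_{S_r},\qquad a_r=\gap_{S_r}(x)\ge0 .
\label{eq_layer}
\end{align}
For any non-negative combination of the $w_{S_r}$, the gap at $S_r$ is likewise the $r$-th coefficient. Call $S_r$ \emph{wide} if $a_r>g+4\rho$, and put
\[
y:=\sum_r(a_r-g-4\rho)_+w_{S_r},\qquad x^0:=x-y .
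\]
Then $x^0\in\Q$ and $|x^0|\le nW(g+4\rho)$.

Let $y'$ be any non-negative combination of the $w_{S_r}$ with $S_r$ wide. On $\mathcal G$, for $t\le T$, the point
\[
X(t)-y+y'=x^0+y'+(X(t)-x)
\]
has gap at least $g$ at every wide set. It equals $X(t)$ outside the largest wide set and is positive inside it. It is reached from $X(t)-y$ by at most $n$ shifts covered by Assumption~\ref{asm_level}. The same is true of $X(t)$, which is the case $y'=y$. Hence
\begin{align}
|f(I,X-y+y')-f(I,X)|\le2nA\omega(g)\quad\text{on }\mathcal G .
\label{eq_shift}
\end{align}

\step{Step 2 (one period)}
For an integer $j\ge0$, let $Z(t)=X(t)-y+(j+t/T)y$ on $[0,T]$. On $\mathcal G$, the paths $Z$ and $X$ have the same empty queues, so $Z$ has input
\[
b=f(I,X)-f(I,Z)+(y-X)/T .
\]
By \eqref{eq_shift}, $|b|\le2nA\omega(g)+(|x^0|+4\rho)/T$. The endpoints of $Z$ are within $4\rho$ of $x^0+jy$ and $x^0+(j+1)y$. Start $Q$ from $x^0+jy$. By \eqref{eq_abs},
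\begin{align}
|Q(T)-x^0-(j+1)y|\le12\rho+|x^0|+2nAT\omega(g)\quad\text{on }\mathcal G .
\label{eq_good}
\end{align}

We do not need to estimate the error outside $\mathcal G$. Let $\bar q$ be the vector given by Lemma~\ref{lem_conc}(a) for $q=x^0+jy$. The event $\{|Q(T)-\bar q|\le4\rho\}$ also has probability at least $3/4$, so it meets $\mathcal G$. Therefore the deterministic vector $\bar q$ satisfies \eqref{eq_good} with $16\rho$ in place of $12\rho$. Using Lemma~\ref{lem_conc}(a) again, for every mode $i$,
\begin{align}
\E_{i,x^0+jy}|Q(T)-x^0-(j+1)y|\le B:=17\rho+|x^0|+2nAT\omega(g).
\label{eq_period}
\end{align}

\step{Step 3 (many periods)}
Start $Q$ from any $(i,q)$. At each time $jT$, compare it with a copy restarted from $x^0+jy$. By \eqref{eq_abs}, \eqref{eq_period}, and induction, $\E|Q(jT)-x^0-jy|\le|q|+|x^0|+jB$. Hence
\begin{align}
\E|Q(jT)-jy|\le|q|+(j+2)B .
\label{eq_many}
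\end{align}
Since $Q$ has bounded speed, $\limsup_{t\to\infty}\E|Q(t)/t-y/T|\le B/T$. For $g=\sqrt T$ and $T\to\infty$, we have $B/T\to0$. So the vectors $y/T$ converge to some $v\in\Q$, and $Q(t)/t\to v$ in $L^1$.

For every $T$ and $g$, it follows that $|vT-y|\le B$. With $j=1$ in \eqref{eq_many}, we obtain $\E|Q(T)-vT|\le|q|+4B$, which gives \eqref{eq_sqrt}. The properties of $v$ follow from Lemma~\ref{lem_comp}.
\end{proof}

By Theorem~\ref{thm_sqrt}, $v(p+s\bfe)=0$ if and only if $s\le\epsilon(p)$. Thus a negative margin means linear growth. At zero margin, the queues grow at most diffusively when $\omega(g)=O(1/g)$, however many parts of the system are critical at once. The next result treats a positive margin.

\begin{thm}
\label{thm_kingman}
Under Assumptions 1--3, suppose that $0<\epsilon\le\epsilon(p)$. Choose $g>0$ with $32nA\omega(g)\le\epsilon$, and let
\begin{align}
H:=32nWg+C_2\frac{n^3W^2\sigma^2}{\epsilon},\qquad\theta:=\frac{\epsilon}{100\sigma^2}.
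\label{eq_H}
\end{align}
Then $\E_{i,q}|Q(t)|\le(|q|-\epsilon t/4)_++2H$ for all $(i,q)$ and $t\ge0$. An invariant probability measure exists, and under every such measure
\begin{align}
\E|Q|\le H,\qquad\Pr\{|Q|>H+x\}\le e^{-\theta x}\quad(x\ge0).
\label{eq_king}
\end{align}
If $A\omega(g)\le L/g$ for all $g$, one can take $H=C(n^2WL+n^3W^2\sigma^2)/\epsilon$.
\end{thm}

\begin{proof}
Take $C_2=\max\{64C_1^2,400\}$, so that $\theta H\ge4$, and let $T=H/\epsilon$. For $s\le t$, let $Q^+$ be the system with load $p+\epsilon\bfe$ started empty at time $s$, and put $\xi(s,t)=|Q^+(t)|$. By \eqref{eq_plus}, $|(Q-Q^+)_+|$ decreases at rate at least $\epsilon$ while it is positive. This gives an inequality of Lindley's type:
\begin{align}
|Q(t)|\le\big(|Q(s)|-\epsilon(t-s)\big)_++\xi(s,t).
\label{eq_lindley}
\end{align}
Suppose that $t-s\le T$. Since $v(p+\epsilon\bfe)=0$, \eqref{eq_sqrt} gives $\E[\xi(s,t)\mid\F_s]\le H/8+H/4+H/8$. Since $25\theta^2\sigma^2T=\theta H/4$, \eqref{eq_subg} then gives
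\begin{align}
\E[e^{\theta\xi(s,t)}\mid\F_s]\le e^{3\theta H/4}.
\label{eq_xi}
\end{align}

Let $J=\lfloor t/T\rfloor$. Going backward from $t$, divide $[0,t]$ into $J$ intervals of length $T$ and one shorter interval. Let $\xi_1,\ldots,\xi_{J+1}$ be the corresponding values of $\xi$. Iterating \eqref{eq_lindley},
\[
|Q(t)|\le\max\Big\{\max_{1\le r\le J+1}\Big(\sum_{j\le r}\xi_j-(r-1)H\Big),\ \ |q|-\epsilon t+\sum_{j\le J+1}\xi_j\Big\}.
\]
Bound the exponential of the maximum by the sum of the exponentials, and apply \eqref{eq_xi}. Since $\sum_{r\ge1}e^{-r\theta H/4}\le1$ and $JH\le\epsilon t$, we get
\begin{align}
\E_{i,q}e^{\theta|Q(t)|}\le e^{\theta H}\big(1+e^{\theta(|q|-\epsilon t/4)}\big).
\label{eq_drift}
\end{align}
Jensen's inequality gives the transient bound.

The process is Feller by Lemma~\ref{lem_comp} and tight by \eqref{eq_drift}, so it has an invariant probability measure. For any such measure $\mu$ and any $N$, invariance and \eqref{eq_drift} give
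\[
\int\min\{N,e^{\theta|q|}\}\,d\mu\le\int\min\big\{N,e^{\theta H}(1+e^{\theta(|q|-\epsilon t/4)})\big\}\,d\mu .
\]
Letting $t\to\infty$ and then $N\to\infty$ shows that $\int e^{\theta|q|}d\mu\le e^{\theta H}$. This implies \eqref{eq_king}.
\end{proof}

The first term of $H$ is the backlog needed to make the policy react, and the second is the cost of the fluctuations. The tail exponent $\theta$ carries no factor of $n$ or $W$, and the number of modes does not appear. We do not claim that the power of $n$ in $H$ is optimal.

\begin{rem}
Suppose also that $f(i^*,0)\le-\eta\bfe$ for some mode $i^*$ and some $\eta>0$; this is the nominal-mode condition of \cite{jin18}. Comparison with the zero path in \eqref{eq_plus} shows that $|Q|$ falls at rate at least $\eta$ in mode $i^*$. So, from a bounded set, the process is at $(i^*,0)$ at any fixed large time with probability bounded below. With \eqref{eq_drift}, the drift and minorization theorem \cite[Ch.~15]{meyn09} gives a unique invariant measure and exponential convergence in total variation.
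\end{rem}

To describe the queues near a critical load, we must identify the servers at which they build up. We call a non-empty set $S$ a \emph{bottleneck} at a critical load $p$ if
\[
v(p+aw_S)=aw_S\quad\text{for all }a\ge0 .
\]
That is, extra inflow to $S$ accumulates in $S$, in proportion to the weights.

As in saturation arguments \cite{baccelli95,borst08}, we also use the system in which the queues in $S$ are infinitely long. For $z$ with $z_h\ge0$ for $h\notin S$, let
\[
\psi^S(i,z):=\lim_{a\to\infty}\psi(i,z+aw_S).
\]
By Assumption~\ref{asm_level}, the limit is locally uniform, and $|\psi^S-\psi|\le\omega(g)$ where $\gap_S\ge g$. The \emph{$S$-lifted system} $Z$ follows \eqref{eq_dyn} with policy $\psi^S$ and with $\ell_k=0$ for $k\in S$; these coordinates may become negative. Lemma~\ref{lem_comp} and \eqref{eq_mean} hold for it, with the same proofs. It commutes with translations along $w_S$, so adding $aw_S$ to the load adds $atw_S$ to $Z(t)$. By \eqref{eq_abs}, if $Q(0)=Z(0)+aw_S$, then $Q(t)-aw_S\to Z(t)$ as $a\to\infty$.

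\begin{lem}
\label{lem_lift}
If $\gap_S(v(p))>0$, then the $S$-lifted system satisfies $Z(t)/t\to v(p)$ in $L^1$, and $v(p+aw_S)=v(p)+aw_S$ for all $a\ge0$.
\end{lem}

\begin{proof}
View $Q(t)$ as a path of the lifted system, and $Q(t)+atw_S$ as a path under the load $p+aw_S$. In each case the input consists of the change in the policy and the unused capacity in $S$. It is bounded, and its norm is at most $A\omega(g)$ when $\gap_S(Q(t))\ge g$. By Theorem~\ref{thm_sqrt}, $\gap_S(Q(t))\to\infty$ in probability. So the expected integral of the norm of the input is $o(t)$, and \eqref{eq_abs} gives both claims.
\end{proof}

\begin{prp}
\label{prp_generic}
Under Assumptions 1--3:
\begin{enumerate}
\item[(a)] Every critical load $p^*$ has a bottleneck. If $S$ is the only one, then $v(p)$ is a non-negative multiple of $w_S$ for all $p$ near $p^*$.
\item[(b)] For Lebesgue-almost every $c\in\real^n$, every critical load $(A,c)$ has exactly one bottleneck.
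\end{enumerate}
\end{prp}

\begin{proof}
(a) Suppose that $p_\nu\to p^*$ and $\gap_{S'}(v(p_\nu))>0$ for all $\nu$. Then $S'$ is a bottleneck at $p^*$, by Lemma~\ref{lem_lift}, the continuity of $v$, and $v(p^*)=0$. By \eqref{eq_layer}, every non-zero vector in $\Q$ has a positive gap at some set. Taking a subsequence of $p^*+\bfe/\nu$ proves the first claim. If the vector is not a multiple of $w_S$, it has a positive gap at a set other than $S$. This proves the second.

(b) Fix $S\ne S'$ and a linear complement of the plane spanned by $w_S$ and $w_{S'}$. Let $p$ and $p'$ both have $S$ and $S'$ as bottlenecks. Write $c-c'=aw_S+a'w_{S'}+z$ with $z$ in the complement, and let $\Delta=|A-A'|+|z|$. Exchanging $p$ and $p'$, we may assume that $a\ge0$.

If $a'\le0$, the loads $p'+aw_S$ and $p-a'w_{S'}$ are at distance $\Delta$. Their growth vectors are $aw_S$ and $-a'w_{S'}$, so $|aw_S+a'w_{S'}|\le\Delta$.

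If $a'>0$, then $v(p'+aw_S+a'w_{S'})$ dominates both $aw_S$ and $a'w_{S'}$. Its norm is at most $\Delta$, since $v(p)=0$. So $|aw_S+a'w_{S'}|\le2\Delta$.

Hence, among loads with these two bottlenecks, $c$ is a Lipschitz function of $n-1$ real parameters, namely $A$ and the component of $c$ in the complement. Such $c$ form a null set, and there are finitely many pairs $S,S'$.
\end{proof}

Proposition~\ref{prp_generic}(a) implies that an overload always shows in the growth rate. Let $S$ be a bottleneck at $p+\epsilon(p)\bfe$. Since $w_S/|w_S|\le\bfe$, monotonicity gives
\begin{align}
|v(p+s\bfe)|\ge s-\epsilon(p)\quad\text{for all }s .
\label{eq_over}
\end{align}
Taking $s=\epsilon(p')$ shows that the margin is $1$-Lipschitz in the load. We can also compute it.

\begin{prp}
\label{prp_sim}
Under Assumptions 1--3, let $c=0$, $\eta>0$, and $0<\zeta<1/2$. Choose $g$ with $128nA\omega(g)\le\eta$, and put
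\[
T=C_3\Big(\frac{nWg}{\eta}+\frac{n^3W^2\sigma^2}{\eta^2}\Big),\qquad
N=\Big\lceil\log_2\Big(2+\frac{A+\max_i|u^i|}{\eta}\Big)\Big\rceil .
\]
With probability at least $1-\zeta$, the margin can be found to within $\eta$ from $O(N\log(N/\zeta))$ simulated trajectories of length $T$, under loads of the form $p+s\bfe$.
\end{prp}

\begin{proof}
Start empty under the load $p+s\bfe$, and report an overload if $|Q(T)|>\eta T/2$. By \eqref{eq_sqrt}, $\E|Q(T)-v(p+s\bfe)T|\le\eta T/8$. If $s\le\epsilon(p)$, an overload is reported with probability at most $1/4$. If $s\ge\epsilon(p)+\eta$, it is reported with probability at least $3/4$, by \eqref{eq_over}. A majority of $O(\log(N/\zeta))$ runs lowers the error probability to $\zeta/N$. The margin lies in $[-A,\max_i|u^i|]$. Bisect this interval $N$ times with the test, and return the left endpoint.
\end{proof}

Our last theorem gives the limiting distribution.

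\begin{thm}
\label{thm_ht}
Suppose that Assumptions 1--3 hold with $g\omega(g)\to0$. Let $p^*$ be a critical load with exactly one bottleneck $S$, and let $\hat w=w_S/|w_S|$. Let $Z$ be the $S$-lifted system started from $0$, and let $Y(t)=\sum_kZ_k(t)$.
\begin{enumerate}
\item[(a)] For $p$ near $p^*$, the limit $\delta(p):=-\lim_{t\to\infty}\E Y(t)/t$ exists. It is positive if and only if $\epsilon(p)$ is, and then $\epsilon(p)\le\delta(p)\le n\epsilon(p)$. Under $p^*$, the limit $\sigma_*^2:=\lim_{t\to\infty}\mathrm{Var}(Y(t))/t\in[0,\infty)$ exists.
\item[(b)] Let $p\to p^*$ with $\epsilon(p)>0$, and let $Q^p$ be the queue vector under any invariant probability measure for $p$. Then
\[
\delta(p)\,Q^p\ \Longrightarrow\ \frac{\sigma_*^2}{2}\,\mathcal E\,\hat w,
\]
where $\mathcal E$ is exponential with mean $1$. All moments converge.
\end{enumerate}
\end{thm}

\begin{proof}
\step{Step 1 (the drift)}
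By Proposition~\ref{prp_generic}(a), there is $r>0$ such that $v(p)$ is a multiple of $\hat w$ for $|p-p^*|\le2r$. Let $|p-p^*|<r$. Then $v(p+r\hat w)$ is at distance less than $r$ from $v(p^*+r\hat w)=r\hat w$, so it is a positive multiple of $\hat w$. By Lemma~\ref{lem_lift} and translation, under the load $p$,
\begin{align}
Z(t)/t\to-\delta(p)\hat w\ \text{ in }L^1,\qquad\delta(p)=r-|v(p+r\hat w)| .
\label{eq_vel}
\end{align}
Thus $\delta$ is $1$-Lipschitz and $\delta(p^*)=0$. By translation, $\delta(p+a\hat w)=\delta(p)-a$ within this ball.

Next, for every solution $Q$ of \eqref{eq_dyn},
\begin{align}
|Q(t)|\ge Y(t)-Y(s),\qquad 0\le s\le t .
\label{eq_lower}
\end{align}
Indeed, at time $s$ start $Q'$ from $Z(s)+aw_S$ and $Q''$ from $0$. Lemma~\ref{lem_comp} gives $|Q'(t)|-|Q'(s)|\le|Q''(t)|\le|Q(t)|$. Letting $a\to\infty$ gives \eqref{eq_lower}.

If $\delta(p)<0$, then $v(p)\ne0$ by \eqref{eq_lower}. If $v(p)\ne0$, then $\delta(p)=-|v(p)|<0$ by Lemma~\ref{lem_lift}. So $v(p)=0$ if and only if $\delta(p)\ge0$.

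From now on, let $|p-p^*|\le\eta:=r/3$. If $\delta=\delta(p)<0$, then $\epsilon(p)<0$. If $\delta\ge0$, then $\delta(p+\delta\bfe/n)\ge0$, while $v(p+a\bfe)\ge v(p+a\hat w)\ne0$ for $a$ slightly above $\delta$. Hence $\delta/n\le\epsilon(p)\le\delta$.

\step{Step 2 (collapse of the lifted system)}
Let $d(z)=\min_{a\in\real}|z-a\hat w|$. By \eqref{eq_vel}, $\E d(Z(T))/T\to0$. These functions of the load are $1$-Lipschitz, so the convergence is uniform over loads within $2\eta$ of $p^*$. Fix $T$ with $\E d(Z(T))\le\eta T/2$ for all these loads and all initial modes. Let $\bar V$ bound $|f|$ for these loads.

Now start $Z$ from a point $z$ with $d(z)>2n\bar VT$. After a translation along $\hat w$, we have $|z|=d(z)$, so $|z_k|>2\bar VT$ for some $k$. Let $Z'$ be the lifted system started from $0$ under the load $p+\eta\,\sgn(z_k)\bfe_k$. The sign of $Z_k-Z'_k$ is constant on $[0,T]$. By \eqref{eq_abs}, $|Z(T)-Z'(T)|\le d(z)-\eta T$. Hence
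\[
\E d(Z(T))\le d(z)-\eta T/2 .
\]
From any $z$, the value of $d$ changes by at most $\bar VT$ in time $T$. A second-order expansion, as in \cite{hajek82,eryilmaz12}, gives $\lambda>0$, $\varrho<1$, and $K$ with $\E_{i,z}e^{\lambda d(Z(T))}\le\varrho e^{\lambda d(z)}+K$ for all $(i,z)$. Returning to $Z(0)=0$, we conclude that
\begin{align}
\sup_{|p-p^*|\le\eta}\ \sup_{t\ge0}\ \E e^{\lambda d(Z(t))}<\infty .
\label{eq_ssc}
\end{align}
Fix $R>0$. For $\delta=\delta(p)>0$, let $t_1=R/\delta^2$ and $D=\max_{t\le t_1}d(Z(t))$. By \eqref{eq_ssc} and a union bound over integer times, $\delta D\to0$ in probability as $p\to p^*$.

\step{Step 3 (a central limit theorem)}
We use a martingale approximation. Below, $K$ denotes constants that do not depend on $p$, on time, or on the block parameters $T$ and $N$. Fix the initial mode. Let $h_t(i,z)$ be the expected increment of $\sum_kZ_k$ over time $t$ from $(i,z)$. By \eqref{eq_mean} and translation,
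\[
|h_t(i,z)-h_t(j,0)|\le2d(z)+4V\tau .
\]
With \eqref{eq_ssc}, this gives $|\E Y(t+s)-\E Y(t)-\E Y(s)|\le K$, and hence $|\E Y(t)+\delta t|\le K$. Therefore
\begin{align}
|h_t(i,z)+\delta t|\le2d(z)+K .
\label{eq_h}
\end{align}

Take any block length $T$ and integer $N$. Let $M_j=\E[Y(NT)\mid\F_{jT}]-\E Y(NT)$ for $j\le N$. By \eqref{eq_h},
\begin{align}
|M_j-Y(jT)-\delta jT|\le2d(Z(jT))+K .
\label{eq_M}
\end{align}
Let $\xi_j$ be the sum of the coordinates at time $jT$ of a lifted system started from $0$ at time $(j-1)T$. By \eqref{eq_abs} and translation, $\xi_j$ differs from $Y(jT)-Y((j-1)T)$ by at most $2d(Z((j-1)T))$. Let $M'$ be the martingale with increments $\xi_j-\E[\xi_j\mid\F_{(j-1)T}]$. By \eqref{eq_ssc}--\eqref{eq_M}, the increments of the martingale $M-M'$ have $L^2$ norm at most $K$. Doob's inequality gives
\begin{align}
\big\|\max_{j\le N}|M_j-M'_j|\big\|_{L^2}\le K\sqrt N .
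\label{eq_MM}
\end{align}

For fixed $T$, the increments of $M'$ are bounded. Their conditional variance is a function of $I((j-1)T)$ and $p$, and it is continuous in $p$ by \eqref{eq_abs}. Let $T\sigma_T^2$ be its mean at $p^*$ under the stationary law of the mode. Under $p^*$, \eqref{eq_MM} and the bounded speed of $Y$ give
\[
\limsup_{t\to\infty}\Big|\sqrt{\mathrm{Var}(Y(t))/t}-\sigma_T\Big|\le K/\sqrt T .
\]
So $\sigma_*$ exists and $\sigma_T\to\sigma_*$, whatever the initial mode. This completes (a).

Now let $p\to p^*$ with $\delta>0$. The jumps of $t\mapsto\delta M'_{\lfloor t/(T\delta^2)\rfloor}$ tend to zero uniformly. By the ergodic theorem for the modes, its predictable quadratic variation tends to $\sigma_T^2t$. By the martingale central limit theorem \cite[Theorem~7.1.4]{ethier86}, it converges to $\sigma_T\mathsf B$, where $\mathsf B$ is a standard Brownian motion. For $N=\lceil t_1/T\rceil$, the error \eqref{eq_MM} multiplied by $\delta$ is asymptotically at most $K\sqrt{R/T}$. The error \eqref{eq_M} multiplied by $\delta$ vanishes by Step 2. Letting $T\to\infty$, we obtain
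\begin{align}
\delta Y(t/\delta^2)\Longrightarrow\sigma_*\mathsf B(t)-t\quad\text{in }C[0,R].
\label{eq_clt}
\end{align}

\step{Step 4 (the system started empty)}
Let $Q(0)=0$ and $\Xi=Y(t_1)-\min_{t\le t_1}Y(t)$. Since $g\omega(g)\to0$, we can choose $g=g(p)>0$ with $\delta g\to0$ and $\omega(g)/\delta\to0$. Define
\[
\hat Q(t):=Z(t)+w_S\max_{s\le t}\big(g-\gap_S(Z(s))\big).
\]
Then $\gap_S(\hat Q)\ge g$, so $\hat Q\in\Q$. The added term is non-decreasing and does not affect $\psi^S$. Hence $d\hat Q/dt\ge f(I,\hat Q)+b'$ with $|b'|\le A\omega(g)$, and \eqref{eq_plus} gives $|(Q(t_1)-\hat Q(t_1))_+|\le A\omega(g)t_1$.

We have $|Z-Y\hat w|\le2d(Z)$, and therefore $|\gap_S(Z)-Y/|w_S||\le2d(Z)$. It follows that $|\hat Q(t_1)-\Xi\hat w|\le K(g+D)$. Also, $|Q(t_1)|\ge\Xi$ by \eqref{eq_lower}. So the negative part of $Q(t_1)-\Xi\hat w$ has no larger norm than its positive part, and
\[
|Q(t_1)-\Xi\hat w|\le2A\omega(g)t_1+2K(g+D).
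\]
The right side multiplied by $\delta$ tends to zero in probability. By \eqref{eq_clt} and time reversal,
\begin{align}
\delta Q(R/\delta^2)\Longrightarrow\Xi_R\hat w,\qquad\Xi_R:=\max_{t\le R}\big(\sigma_*\mathsf B(t)-t\big).
\label{eq_empty}
\end{align}
As $R\to\infty$, $\Xi_R$ increases to a variable distributed as $\sigma_*^2\mathcal E/2$.

\step{Step 5 (the stationary system)}
Let $Q$ now be stationary. Near $p^*$, Theorem~\ref{thm_kingman} applies with $\epsilon=\epsilon(p)$ and $g=1/\epsilon$. Since $\delta\le n\epsilon$, the variables $\delta|Q(0)|$ have uniformly exponential tails. It therefore suffices to prove convergence in law.

Let $G(q)=1-\exp(-\sum_k\lambda_kq_k)$ with all $\lambda_k\ge0$. The process $Q$ dominates the system started empty, so \eqref{eq_empty} gives
\[
\liminf\E G(\delta Q^p)\ge\E G(\Xi_R\hat w).
\]
For an upper bound, fix $\kappa\in(0,1)$ and let $Q^+$ start empty under the load $p^+=p+\kappa\delta\bfe/n$. Then $\delta^+=\delta(p^+)$ lies in $[(1-\kappa)\delta,2\delta]$. By \eqref{eq_plus}, $Q(t)\le Q^+(t)$ as soon as $t\ge n|Q(0)|/(\kappa\delta)$. By Markov's inequality, this fails at $t=R/(\delta^+)^2$ with probability at most $K/(\kappa R)$. Applying \eqref{eq_empty} to $p^+$,
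\[
\limsup\E G(\delta Q^p)\le\E G\Big(\frac{\Xi_R\hat w}{1-\kappa}\Big)+\frac K{\kappa R}.
\]
Let $R\to\infty$ and then $\kappa\to0$. The Laplace transforms converge, which proves (b).
\end{proof}

Theorem~\ref{thm_ht} says that the servers in $S$ act as one pooled server with spare capacity $\delta(p)$, and that the other queues are negligible on the scale $1/\delta(p)$. By Proposition~\ref{prp_generic}(b), for almost all mean capacities this pooling requires no further condition on the policy. At a critical load with several bottlenecks, Theorem~\ref{thm_kingman} still applies, but we do not identify the limit.

\section{Illustrative examples}
\label{sec_ex}

We now apply the results to logit routing, and then test the assumptions. In this section $c=0$.

\subsection{Logit routing that responds to every queue}

Suppose that all $\beta_k$ and all mean capacities $\bar u_k$ are positive. If $S\ne[n]$, then $\psi^S_k=0$ for $k\in S$, so the lifted queue $k$ drifts at rate $-\bar u_k$. By Lemma~\ref{lem_lift}, $S$ is not a bottleneck, and $v$ has no positive gap at $S$. For $S=[n]$, we have $Y(t)=\int_0^t(A-|u^{I(s)}|)\,ds$.

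Let $A^*=\sum_k\bar u_k$. At this demand, Lemma~\ref{lem_lift} forces $v=0$, and any extra inflow exceeds the total capacity. So $A^*$ is critical, and $[n]$ is its only bottleneck. Theorem~\ref{thm_ht} gives, as $A\uparrow A^*$,
\[
(A^*-A)\,\E|Q|\to\frac{\sigma_*^2}2=\int_0^\infty\mathrm{Cov}\big(|u^{I(0)}|,|u^{I(t)}|\big)\,dt,
\]
where the covariance is taken in steady state. The queues are asymptotically proportional to $1/\beta_k$.

With this $Y$, inequality \eqref{eq_lower} holds under any routing rule, by conservation of mass. Thus logit routing minimizes the backlog to leading order, even among rules that observe the mode.

The two-mode network of \cite{jin18} has $u^1=[1.2,0.7]^T$, $u^2=[0.2,0.7]^T$, and unit transition rates. Its covariance is $e^{-2t}/4$, so $\E|Q|\sim1/(8(1.4-A))$.

\subsection{Logit routing that ignores a queue}

In the same two-mode network, take $\gamma_1=\gamma_2$ and $\beta_1>0=\beta_2$. At $A=1.4$, server 2 always receives at least its capacity. Each stay in mode 2 longer than one time unit adds at least a fixed amount to its queue. So the margin is negative at $A=1.4$. It is positive at $A=0$, and by continuity it has a smallest zero $A^*<1.4$.

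As before, no set containing server 1 is a bottleneck. So Theorem~\ref{thm_ht} applies at $A^*$ with $S=\{2\}$ and
\[
\delta=0.7+\bar r_1(A)-A,
\]
where $\bar r_1(A)$ is the long-run discharge rate of server 1. On the scale $1/\delta$, only the server with constant capacity can hold a queue, and $\sigma_*^2$ is the asymptotic variance of the output of the other server.

\subsection{The role of the assumptions}

Both examples here have a single mode.

\subsubsection{Policies that level off slowly}
Let $A=1$, $u=[1/2+\epsilon,2]^T$ with $0<\epsilon<1/2$, and $\psi_1=(1+(1+q_1)^{-\alpha})/2$ with $\alpha>0$. The margin is $\epsilon$, one can take $\omega(g)=(1+g)^{-\alpha}$, and the equilibrium queue is $q_1=(2\epsilon)^{-1/\alpha}-1$. For $\alpha<1$, the first term of \eqref{eq_H} thus has the right order in $\epsilon$, and an $O(1/\epsilon)$ bound fails. For $\alpha=1$, we have $\delta=\epsilon$ and $\sigma_*=0$, but $\delta q_1\to1/2$. So $o(1/g)$ cannot be replaced by $O(1/g)$ in Theorem~\ref{thm_ht}.

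\subsubsection{Non-monotone policies}
Let $\chi(x)=\min\{x,1\}$, $A=2$, $u=[2\epsilon,2\epsilon,2\epsilon,3]^T$ with $\epsilon$ small, and
\[
A\psi(q)=[\,0,\ \chi(q_1),\ \chi(q_2),\ 2-\chi(q_1)-\chi(q_2)\,]^T .
\]
Assumption~\ref{asm_level} holds with $\omega(g)=0$ for $g\ge1$, and only $\psi_4$ violates Assumption~\ref{asm_mon}. Even with an extra inflow $\epsilon\bfe$, the queues empty one after another from every initial state. However, without the extra inflow and from $q=\bfe_1$, the second queue reaches about $1/(4\epsilon)$ and the third then reaches about $1/(8\epsilon^2)$. So the transient bound of Theorem~\ref{thm_kingman}, which would be $O(1/\epsilon)$, fails without monotonicity.

\end{document}
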